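# On Prior Mass and Bayesian Adaptive Regression: a Counterexample and a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Massa Iniziale e Regressione Bayesiana Adattiva: un Controesempio e un Teorema Corretto

**Riassunto:** Si mostra che il teorema principale di Scricciolo sulla stima bayesiana adattiva della funzione di regressione è falso. Se ne dimostra brevemente una versione corretta, che copre l'applicazione originaria, e si determina la velocità garantita dalle sole ipotesi di partenza.

**Abstract:** Scricciolo's main theorem on Bayesian adaptive regression is false as stated, so it has no proof at full strength. We give a counterexample and a short proof of a corrected theorem, which covers the original application. The original hypotheses alone guarantee the square root of the claimed rate, and no better in general.

**Keywords:** Bayesian adaptation, counterexample, posterior contraction, prior mass.

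## 1. Introduction

In nonparametric regression, a Bayesian procedure is adaptive if it converges at the optimal rate for the true smoothness class without being told the class. We ask whether a lower bound on the prior mass near the truth is enough for this.

Let $Z^n=(Z_1,\dots,Z_n)$ consist of independent copies of $(X,Y)$, where
$$Y=r_0(X)+\xi,$$
and $X\sim P_X$ is independent of $\xi\sim N(0,\sigma^2)$. We take $\sigma=1$, since another known value changes only constants. Write $P_r,\mathbb E_r$ for probability and expectation when the regression function is $r$, and $P_0,\mathbb E_0$ when it is $r_0$. Let $\|\cdot\|_2$ be the $L_2(P_X)$-norm, $d(r)=\|r-r_0\|_2$ and $\mathcal B(r,\rho)=\{g:\|g-r\|_2\le\rho\}$. As usual, $(r,x)\mapsto r(x)$ is jointly measurable. With $h=r-r_0$ and $\xi_i=Y_i-r_0(X_i)$, a prior $\Pi$ gives
$$R_n(r)=\prod_{i=1}^n e^{\xi_ih(X_i)-h(X_i)^2/2},\qquad L_n=\int R_n\,d\Pi,\qquad \Pi(A|Z^n)=\frac1{L_n}\int_AR_n\,d\Pi .$$
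The Bayes estimator is $\hat r_n=\int r\,d\Pi(r|Z^n)$.

Scricciolo's paper, cited below as [S], makes the following assumptions, which we call (H). The models $\mathcal R_q$ are indexed by a set $\mathbb Q$ of positive integers and have optimal rates $\epsilon_{n,q}\to0$, with $n\epsilon_{n,q}^2\to\infty$. All functions in $\mathcal R=\bigcup_q\mathcal R_q$ are bounded in absolute value by a constant $B$. The prior is $\Pi=\sum_qw_q\Pi_q$, with $w_q>0$ and $\Pi_q$ a prior on $\mathcal R_q$. Finally, $r_0\in\mathcal R_p$ and, for positive constants $c,c_1,C$,
$$\Pi_p(\mathcal B(r_0,c\epsilon_{n,p}))\ge c_1e^{-Cn\epsilon_{n,p}^2}.\tag{1}$$
Theorem 1 of [S] asserts that (H) implies, for large $M$,
$$\Pi(d\ge M\epsilon_{n,p}\,|\,Z^n)\to0\quad\text{almost surely.}\tag{2}$$
Its corollary asserts that $\|\hat r_n-r_0\|_2=O_P(\epsilon_{n,p})$.

The error is in display (2) of [S], which bounds the mean of the posterior's numerator by an exponentially small quantity. Since $\mathbb E_0R_n(r)=1$, that mean equals $\Pi(d\ge M\epsilon_{n,p})$, which tends to $\Pi(d>0)$. It is true that $R_n$ is the square root of the likelihood ratio for error variance $\sigma^2/2$. However, the Hellinger bound applied to that square root requires the data to have variance $\sigma^2/2$ as well.

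Prior mass alone does suffice when the likelihood is raised to a power smaller than one: see Walker and Hjort (2001) for consistency and Bhattacharya *et al.* (2019) for rates. For the ordinary posterior, Barron *et al.* (1999) give a counterexample in density estimation. Positive results add a condition: Ghosal *et al.* (2000) use entropy and tests, Walker *et al.* (2007) use sums of square roots of prior masses, and Kleijn (2021) uses tests averaged over the prior.

In Section 2 we disprove (2) on the ellipsoids considered in [S], prove a corrected theorem, recover the application in [S], and determine what (H) alone gives. The proofs use no theorem on posterior convergence. Section 3 compares the results with the original claim.

## 2. Main Results

We first recall the example of [S]. Let $P_X$ be uniform on $[0,1]$ and let $\{\phi_j\}$ be orthonormal with $\|\phi_j\|_\infty\le\Phi$, so that $\Phi\ge1$. For integers $q\ge1$, put
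$$\mathcal R_q=\Big\{r=\sum_jr_j\phi_j:\ \sum_jj^{2q}r_j^2<Q\Big\},\qquad\epsilon_{n,q}=n^{-q/(2q+1)}.$$
These classes decrease in $q$ and are uniformly bounded, by the Cauchy–Schwarz inequality. Under $\mu_{k,q}$, the coefficients are independent, with $r_j\sim N(0,j^{-2q-1})$ for $j\le k$ and $r_j=0$ for $j>k$. Given weights $\lambda_k\ge A_0e^{-\gamma k}$ summing to one, where $A_0,\gamma>0$, let $\Pi_q^*$ be $\sum_k\lambda_k\mu_{k,q}$ conditioned on $\mathcal R_q$. For every $q$, the conditioning event has probability at least $\kappa=\lambda_1P(\xi^2<Q)>0$.

The counterexample changes only the prior on the roughest class.

**Theorem 1** *For these ellipsoids, fix $p\ge3$, $r_0\in\mathcal R_p$ and positive weights $w_q$. There is a probability measure $\Lambda$ on $\mathcal R_1$ such that the priors $\Pi_1=(\Pi_1^*+\Lambda)/2$ and $\Pi_q=\Pi_q^*$, $q\ge2$, satisfy (H), while for every $M>0$,*
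$$\Pi(d\ge M\epsilon_{n,p}\,|\,Z^n)\to1\quad\text{almost surely.}$$

*Proof.* Condition (1) involves only $\Pi_p^*$. For $r_0=0$, which is enough to refute (2), it follows from $\Pi^*_p(\mathcal B(0,t))\ge\lambda_1P(|\xi|\le t)$ for $t<\sqrt Q$. For general $r_0$ it is verified in the paragraph on ellipsoidal classes below.

Choose $0<\theta\le1/\Phi$ with $\theta+(\sum_jj^2r_{0,j}^2)^{1/2}<\sqrt Q$. For $m\ge1$, put $k=2^{5m}$ and
$$h_\omega=\theta k^{-3/2}\sum_{j\le k}\omega_j\phi_j,\qquad\omega\in\{-1,1\}^k.$$
Then $r_0+h_\omega\in\mathcal R_1$, $\|h_\omega\|_2=\theta/k$ and $\|h_\omega\|_\infty\le k^{-1/2}$. Let $\Lambda_m$ be uniform on the functions $r_0+h_\omega$, and let $\Lambda=\sum_{m\ge1}2^{-m}\Lambda_m$. Set $n_m=2^{12m}$.

We first bound the denominator. The sequence $U_{n,m}=\int R_n\,d\Lambda_m$ is a mean-one martingale in $n$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then $\cosh x\le e^{x^2/2}$, we get at $n=n_m$
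$$\begin{aligned}\mathbb E_0U_{n,m}^2&=4^{-k}\sum_{\omega,\omega'}\Big(\int e^{h_\omega h_{\omega'}}dP_X\Big)^n\le4^{-k}\sum_{\omega,\omega'}\exp\Big(\frac{n\theta^2}{k^3}\sum_j\omega_j\omega_j'+\frac n{k^3}\Big)\\&\le\exp\Big(\frac{n^2}{2k^5}+\frac n{k^3}\Big)\le\exp(2^{-m})\le1+2^{1-m}.\end{aligned}$$
Doob's maximal inequality gives $P_0(\min_{n\le n_m}U_{n,m}<1/2)\le2^{3-m}$. By the Borel–Cantelli lemma, almost surely for all large $m$,
$$L_n\ge w_12^{-m-2}\quad\text{for all }n\le n_m.\tag{3}$$

We now bound the numerator. The first coefficient is standard normal under each $\mu_{k,q}$, so $\Pi_q^*(d\le t)\le t/\kappa$. Also $\Lambda(d\le t)\le2(t/\theta)^{1/5}$. Fix $\beta\in(5/12,3/7)$ and let $A_m=\mathcal B(r_0,n_{m-1}^{-\beta})$. Then $\Pi(A_m)=O(2^{-12\beta m/5})$.

The nonnegative martingale $\int_{A_m}R_n\,d\Pi$ has mean $\Pi(A_m)$, so the probability that it ever exceeds $m^2\Pi(A_m)$ is at most $m^{-2}$. By the Borel–Cantelli lemma and (3), almost surely,
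$$\max_{n_{m-1}<n\le n_m}\Pi(d\le n^{-\beta}|Z^n)=O\big(m^22^{m(1-12\beta/5)}\big)\to0.$$
The result follows because $\epsilon_{n,p}\le n^{-3/7}=o(n^{-\beta})$. $\square$

We return to general models, and write $\epsilon_n=\epsilon_{n,p}$ and $s_n=n\epsilon_n^2$. Define the constants
$$a=\frac{1-e^{-B^2/4}}{4B^2},\qquad b=\frac{e^{4B^2}-1}{4B^2},\qquad\eta=\sqrt{\frac a{2b+1}},\qquad K=C+2bc^2+3.$$
The obstruction to (2) comes from distant functions around which the prior is thin, namely
$$T_n(M)=\big\{r\in\mathcal R:\ d(r)\ge M\epsilon_n,\ \ \Pi(\mathcal B(r,\eta d(r)))<e^{-n\eta^2d(r)^2}\big\}.$$

**Theorem 2** *Under (H), for every sufficiently large $M$ and all large $n$,*
$$\mathbb E_0\Pi(d\ge M\epsilon_n|Z^n)\le2e^{-s_n}+e^{Ks_n}\Pi(T_n(M)),\tag{4}$$
$$\mathbb E_0\Pi(d\ge M\sqrt{\epsilon_n}\,|Z^n)\le3e^{-s_n}.\tag{5}$$

*Proof.* For $r,g\in\mathcal R$, put $h=r-r_0$ and $u=g-r$. Integrating out the Gaussian error gives
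$$\mathbb E_rR_1(g)^{-1/2}=\int e^{-h^2/8+hu/4+3u^2/8}dP_X\le\int e^{-h^2/16+u^2}dP_X\le1-a\|h\|_2^2+b\|u\|_2^2 .$$
The last step uses $e^{-x+y}\le e^{-x}+e^y-1$ for $x,y\ge0$, and bounds each exponential by its chord over $h^2,u^2\in[0,4B^2]$. Restrict the integral $L_n$ to $\mathcal B(r,\rho)$ and apply Jensen's inequality to $x\mapsto x^{-1/2}$. This yields
$$\mathbb E_rL_n^{-1/2}\le\Pi(\mathcal B(r,\rho))^{-1/2}\,e^{-an\,d(r)^2+bn\rho^2}.\tag{6}$$
Moreover, for any event $\Omega$ determined by $Z^n$, Fubini's theorem gives
$$\mathbb E_0\Pi(A|Z^n)\le P_0(\Omega^c)+\int_A\mathbb E_r[L_n^{-1}\mathbb I_\Omega]\,d\Pi(r).\tag{7}$$

Take $\Omega=\{L_n\ge e^{-Ks_n}\}$ and $A=\{d\ge M\epsilon_n\}$. By Markov's inequality, (1), and (6) with $r=r_0$ and $\rho=c\epsilon_n$,
$$P_0(\Omega^c)\le(w_pc_1)^{-1/2}e^{-3s_n/2}\le e^{-s_n}$$
for large $n$. The integrand in (7) never exceeds $e^{Ks_n}$. For $r\in A\setminus T_n(M)$, inequality (6) with $\rho=\eta d(r)$ bounds it by
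$$e^{Ks_n/2}\,\mathbb E_rL_n^{-1/2}\le e^{Ks_n/2-an\,d(r)^2/2}\le e^{-s_n},$$
provided $aM^2\ge K+2$. This proves (4).

For (5), let $S=\sum_i(Y_i-r_0(X_i))^2-n$ and $t=\epsilon_n$, with $n$ so large that $t\le1/4$ and $4B^2t\le1$. Then
$$\mathbb E_0e^{tS}=\Big(\frac{e^{-t}}{\sqrt{1-2t}}\Big)^n\le e^{2s_n},\qquad\mathbb E_re^{-tS}=\Big(\frac{e^t}{\sqrt{1+2t}}\int e^{-th^2/(1+2t)}dP_X\Big)^n\le e^{s_n-nt\,d(r)^2/3},$$
where the second bound uses $e^{-x}\le1-x/2$ on $[0,1]$. Hence $P_0(S>3nt)\le e^{-s_n}$, and $P_r(S\le3nt)\le e^{(4-M^2/3)s_n}$ whenever $d(r)\ge M\sqrt{\epsilon_n}$. Apply (7) with the event $\Omega\cap\{S\le3nt\}$ and $M^2\ge3(K+5)$. $\square$

**Corollary 1** *Assume (H) and that, for some $M$ and all large $n$,*
$$\Pi(T_n(M))\le e^{-(K+1)s_n}.\tag{8}$$
*Then, for large $M$, $\Pi(d\ge M\epsilon_n|Z^n)\to0$ in probability, and almost surely if $\sum_ne^{-s_n}<\infty$. If $s_n\ge2\log n$ eventually, then also $\mathbb E_0\|\hat r_n-r_0\|_2^2=O(\epsilon_n^2)$.*

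*Proof.* The sets $T_n(M)$ decrease in $M$, so the right side of (4) is at most $3e^{-s_n}$ for large $M$. This gives both kinds of convergence. By Jensen's inequality, $\mathbb E_0\|\hat r_n-r_0\|_2^2\le M^2\epsilon_n^2+12B^2e^{-s_n}$. $\square$

Two ingredients of (6) are borrowed. Bounding $L_n$ by Jensen's inequality is the device of Ghosal *et al.* (2000, Lemma 8.1), and taking square roots of likelihood ratios is that of Walker and Hjort (2001). The simplification is to use one inequality both at the truth and at each alternative. As a result, the proof of (4) needs no tests, coverings or martingales. The proof of (5) adds the classical residual sum of squares test.

Condition (8) follows from the usual kinds of hypothesis. Suppose that, outside a set of prior mass at most $e^{-(K+2)s_n}$, the class $\mathcal R$ is covered by sets $A_j$ of diameter at most $D\epsilon_n$, with $\sum_j\Pi(A_j)^{1/2}\le e^{Ds_n}$. This is a condition of the type used by Walker *et al.* (2007), and it holds in particular if there are at most $e^{Ds_n}$ sets. When $\eta M\ge D$, each $A_j$ meeting $T_n(M)$ has mass at most $e^{-\eta^2M^2s_n}$. These sets have total mass at most $e^{(D-\eta^2M^2/2)s_n}$, so (8) holds for large $M$.

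**Ellipsoidal classes.** We show that the unmodified prior $\Pi=\sum_qw_q\Pi_q^*$ satisfies (1) and (8) for every $p\ge1$ and $r_0\in\mathcal R_p$. Corollary 1 then gives (2) and the adaptivity of $\hat r_n$ for this prior, with no assumption beyond those in [S]. Put $J_q=\lceil n^{1/(2q+1)}\rceil$ and $J=J_p$. Then $n\epsilon_{n,q}^2\le J_q\le2n\epsilon_{n,q}^2$ and $J_q^{-q}\le\epsilon_{n,q}$.

Condition (1) is a standard computation; compare Shen and Wasserman (2001). Consider the cube of functions $\sum_{j\le J}r_j\phi_j$ with $|r_j-r_{0,j}|\le\theta/\sqrt n$. Since $\sum_{j\le J}j^{2p}\theta^2/n\le2^{2p+1}\theta^2$, the cube lies in $\mathcal R_p$ for a small fixed $\theta\le1$. On it, $d^2\le(2+Q)\epsilon_n^2$ and the density of $\mu_{J,p}$ is at least $(2\pi)^{-J/2}(J!)^{p+1/2}e^{-JQ/2}$. Its volume is $(2\theta/\sqrt n)^J$. Using $J!\ge(J/e)^J$, $J^{p+1/2}\ge\sqrt n$ and $\lambda_J\ge A_0e^{-\gamma J}$, we find that its $\Pi_p^*$-mass is at least $e^{-O(J)}$. This is (1).

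For (8), define for $q\le p$
$$W_q=\Big\{r\in\mathcal R:\sum_{j>J_q}(r_j-r_{0,j})^2\le4Q\epsilon_{n,q}^2\Big\},\qquad F_q=T_n(M)\cap W_q\cap\{d\ge M\epsilon_{n,q}\}.$$
The set $W_q$ contains $\mathcal R_q$ and every $r\in\mathcal R$ whose coefficients vanish beyond $J_q$. Partition it into cells according to the integers $z_j=\lfloor\sqrt n(r_j-r_{0,j})\rfloor$, $j\le J_q$. Each cell has squared diameter at most $(2+16Q)\epsilon_{n,q}^2$.

Let $\eta^2M^2\ge2+16Q$. A cell containing some $r\in F_q$ lies in $\mathcal B(r,\eta d(r))$, so its mass is at most
$$e^{-n\eta^2d(r)^2}\le e^{-\eta^2M^2n\epsilon_{n,q}^2/2}\prod_{j\le J_q}e^{-\eta^2(|z_j|-1)_+^2/2}.$$
Put $\Gamma=\sum_{z=-\infty}^\infty e^{-\eta^2(|z|-1)_+^2/2}<\infty$. Summing over cells gives, for a large fixed $M$,
$$\Pi(F_q)\le e^{-\eta^2M^2n\epsilon_{n,q}^2/2}\,\Gamma^{J_q}\le e^{-(K+2)s_n}.$$

It remains to treat $F=T_n(M)\setminus\bigcup_{q\le p}F_q$. As in Ghosal *et al.* (2008), we use the fact that rougher models put little mass near $r_0$. The set $F$ misses $W_p$, so only components with $q<p$ and $k>J$ contribute to its prior mass. For these, $F\cap\mathcal R_q\subset\mathcal B(r_0,M\epsilon_{n,q})$. The first $J$ coefficients have density at most $(2\pi)^{-J/2}J^{J(q+1/2)}$, and the unit ball of $\mathbb R^J$ has volume at most $(2\pi e/J)^{J/2}$. Thus
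$$\mu_{k,q}(\mathcal B(r_0,M\epsilon_{n,q}))\le(\sqrt e\,MJ^q\epsilon_{n,q})^J\le e^{-(K+2)s_n}$$
for large $n$, uniformly in $k>J$, because $J^q\epsilon_{n,q}\to0$ when $q<p$. Altogether, $\Pi(T_n(M))\le(p+1/\kappa)e^{-(K+2)s_n}$, which proves (8).

**Sharpness.** Without (8), the rate in (5) cannot be improved, and the corollary in [S] also fails.

**Theorem 3** *Let $\mathbb Q=\{1,2\}$, $p=2$, $r_0=0$ and $\epsilon_n=n^{-2/5}$. For each statement below, there are models and a prior satisfying (H) for which it holds in probability along a subsequence:*

*(a) $\Pi(d\ge\sqrt{\epsilon_n/2}\,|Z^n)\to1$;*

*(b) $\|\hat r_n-r_0\|_2/\epsilon_n\to\infty$.*

*Proof.* Let $P_X$ be uniform on $[0,1]$ and let $\mathcal R_2$ be the trigonometric ellipsoid with $\phi_1=1$ and $Q=2$. Let $\Pi_2$ be the law of a constant function whose value $v\in(0,1]$ has distribution function $\exp(1-v^{-1/2})$. Then $\Pi_2(d\le\epsilon_n)=e^{1-s_n}$, so (1) holds. With probability tending to one, $n^{-1}\sum_i\xi_i\le\epsilon_n/4$, and then $R_n(v)\le e^{-s_n/4}$ for all $v>\epsilon_n$. Markov's inequality handles $v\le\epsilon_n$, so
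$$\int R_n\,d\Pi_2=O_P(e^{-s_n/4}).\tag{9}$$

For each part we shall construct finitely supported measures $\Lambda_n$, of mass at most one, on nonzero step functions whose sup-norms tend uniformly to zero. They will satisfy
$$P_0\Big(\int R_n\,d\Lambda_n\ge e^{-s_n/10}\Big)\to1.\tag{10}$$
Given these, let $\Pi_1\propto\sum_ln_l^{-1}\Lambda_{n_l}$, with $n_l$ chosen inductively. We require that $n_l\ge e^{n_{l-1}}$, and that $\sum_{j<l}\int R_{n_l}d\Lambda_{n_j}\le e^{-s_{n_l}}$ with probability at least $1-1/l$. This is possible because the sum involves finitely many functions, each with $n^{-1}\log R_n(r)\to-\|r\|_2^2/2<0$ almost surely.

At $n=n_l$, the terms $j>l$ contribute a mean of at most $\sum_{j>l}1/n_j\le2e^{-n}$ to the unnormalized marginal likelihood. By (9) and (10), the posterior weight of the component $\Lambda_{n_l}$ therefore tends to one in probability.

Let $\mathcal R_1$ be the union of $\mathcal R_2$ and the supports of the $\Lambda_{n_l}$. It is uniformly bounded and totally bounded, so its minimax rate tends to zero, and no faster than $\epsilon_n$. Thus (H) holds.

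(a) Let $\Lambda_n$ assign independent, equiprobable values $\pm\delta$ to $n^3$ equal intervals, where $\delta^2=\epsilon_n/2$. With probability tending to one, no two design points share an interval. Since $\log\cosh x\ge x^2/2-x^4/12$, we then have
$$\log\int R_n\,d\Lambda_n\ge\frac{\delta^2}2\sum_i(\xi_i^2-1)-\frac{\delta^4}{12}\sum_i\xi_i^4=-\frac{s_n}{16}(1+o_P(1)).$$
This gives (10). Part (a) follows because $d=\delta$ on the support of $\Lambda_n$.

(b) Put $k=\lceil n^{1/4}\rceil$, define $\rho\to\infty$ by $ke^{-\rho^2/2}=s_n/10$, and let $\delta=\rho\sqrt{k/n}$. On each of $k$ equal intervals, independently choose the value $\delta$ or $0$, with odds $e^{-\rho^2/2}$ to $1$. Obtain $\Lambda_n$ by deleting the atom at the zero function, which has mass $\alpha=(1+e^{-\rho^2/2})^{-k}\ge e^{-s_n/10}$.

Let interval $j$ contain $N_j$ design points, and put $\rho_j=\delta\sqrt{N_j}$. By Chebyshev's inequality, $\max_j|\rho_j-\rho|\le1$ with probability at least $1-\rho^2k^2/n\to1$. Conditionally on such a design,
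$$\int R_n\,d\Lambda_n=\alpha\Big(\prod_j(1+V_j)-1\Big),\qquad V_j=e^{\rho_jG_j-\rho_j^2/2-\rho^2/2},$$
where the $G_j$ are independent standard normal variables.

For $\rho\ge2$, we have $V_j\ge1$ whenever $G_j\ge\rho+1/\rho$. This event has probability at least a constant times $\rho^{-1}e^{-\rho^2/2}$. Since $s_n/\rho\to\infty$, there is $c_2>0$ such that, with probability tending to one, at least $c_2s_n/\rho$ intervals have $V_j\ge1$. This proves (10).

On each of those intervals, the posterior mean under $\Lambda_n$ is at least $\delta V_j/(1+V_j)\ge\delta/2$. Its squared norm is therefore at least $c_2\rho\,\epsilon_n^2/4$. All functions charged by $\Pi$ are nonnegative, and the posterior weight of $\Lambda_{n_l}$ tends to one, so (b) follows. $\square$

The counterexamples adapt known ideas. Letting oscillating alternatives compete with a prior that is light near the truth comes from Barron *et al.* (1999). The second-moment computation for random signs is Ingster's; see Ingster and Suslina (2003). Sparse two-point priors like that in (b) appear in Donoho and Johnstone (1994).

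## 3. Final Remarks

We have not proved the theorem of [S] as stated, because Theorem 1 shows that it is false, even for convergence in probability. Under its hypotheses the posterior contracts in probability at the rate $\sqrt{\epsilon_{n,p}}$, and this is the best general guarantee. The claimed rate is restored by condition (8).

For almost sure convergence we also assume $\sum_ne^{-n\epsilon_{n,p}^2}<\infty$. The Borel–Cantelli step in [S] tacitly needs a condition of this kind, and it holds for all the rates $n^{-p/(2p+1)}$. The mixture of sieve priors proposed in [S] satisfies both additional conditions, so its adaptivity stands.
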